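# Average Consensus on Random Convex Programs: A Triple Logarithm in the Plane

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $n$ agents that minimize different linear costs under the same $N$ i.i.d. random convex constraints and then agree on the average of their solutions. We assume that some point satisfies every realization of the constraint. We determine the worst-case number of samples that keeps the violation probability of the average below $\epsilon$ with confidence $1-\beta$. The answer depends on the support rank $\rho$, the number of linear forms through which the constraints depend on the decision. For $\epsilon\le1/2$, $\beta\le1/4$ and $n\ge256$ it is $(h+\ln(1/\beta))/\epsilon$, up to factors depending only on $\rho$, where $h=0$ for $\rho=1$, $h=\ln\ln\ln n$ for $\rho=2$, and $h=\ln n$ for $\rho\ge3$. For planar decision vectors we also find the exact leading constant as $n\to\infty$ with $\epsilon,\beta$ fixed. For rank two and sample-independent weights bounded away from zero, an agent's state after $t$ consensus iterations needs a sample size of order $\log\log t$, however many agents there are.**

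## I. Introduction

A random convex program (RCP) replaces an uncertain constraint by $N$ sampled realizations of it. Its solution violates a further realization with small probability, and the tails of this probability are well understood [2]–[4]. Calafiore and Lyons [1] considered $n$ agents that solve RCPs in $\mathbb R^d$ with common samples and different costs, and then run a consensus protocol on the solutions. They certified the convex hull of the $n$ solutions with a sample size of order $nd/\epsilon$. Grammatico et al. [5] reduced the dependence on $n$ to $\log n$.

Both results ignore the weights of the convex combination. Yet a convergent doubly stochastic protocol ends at one particular point of the hull, the average. This paper asks whether averaging itself gives protection: *how many samples does the average need as the number of agents grows?*

Our first contribution answers this question for problems that have a robustly feasible point. If the constraints involve one linear form of the decision, the number of agents is irrelevant. If they involve three or more, the worst-case sample size grows like $\log n$. If they involve two, it is unbounded but grows only like $\log\log\log n$. For rank two, the closest earlier bound that we know of is the $\log n$ bound of [5]. It cannot be improved for the hull, even in the plane, so the gain has to come from the weights.

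The triple logarithm has a geometric source. For the average to move past many different constraints, groups of agents must be arranged along the boundary of the feasible set with doubly exponentially decreasing weights. There is room for only $O(\log\log n)$ such groups, and sampling costs one more logarithm.

Our second contribution concerns the iterates of the protocol. For rank two we obtain a bound that does not involve $n$ and is of optimal order in the number of iterations. It covers constraints on a planar position in a decision space of any dimension, such as the terminal constraints in the control example of [1].

Other work addresses different questions. Pantazis et al. [7] give a posteriori certificates for the whole feasible set, and agent-independent bounds for the optimizer of a single aggregative program. Garatti et al. [8] treat several criteria with separate data sets. Vapnik–Chervonenkis bounds [12] do not involve $n$, but they require a finite VC dimension, which convex constraints need not have even in the plane.

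Section II fixes the setting and collects two standard tools. Section III states the bounds for averages, and Section IV applies them to the consensus protocol. Section V evaluates them numerically, and Section VI concludes. The three longer proofs are in the Appendix.

## II. Preliminaries

### A. Random Convex Programs

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $f(x,\delta)$ be convex and lower semicontinuous in $x$. Let $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ be drawn independently from a distribution $\mathbb P$ on $\Delta$. Agent $i\in\{1,\dots,n\}$ has a cost vector $c_i\ne0$ and solves

$$\mathrm P_i[\omega]:\quad \min_{x\in\Omega}\ c_i^\top x\quad\text{s.t.}\quad f(x,\delta^{(j)})\le0,\quad j=1,\dots,N .$$

Ties are broken lexicographically, and the solution is denoted by $x_i^*$. We say that $x$ *precedes* $x'$ for agent $i$ if it has a smaller cost, or the same cost and is lexicographically smaller. As usual, the events considered are assumed measurable. The following assumption is in force throughout.

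*Assumption 1 (Feasibility):* There is a point $o\in\Omega$ with $f(o,\delta)\le0$ for all $\delta\in\Delta$. ⋄

*Definition 1 (Violation Probability):* For $x\in\Omega$ let $V(x):=\mathbb P\{\delta: f(x,\delta)>0\}$. For a finite set $Z\subset\Omega$, let $V(Z)$ be the probability that some point of $Z$ violates the constraint. ⋄

*Definition 2 (Support Rank, cf. [6]):* The constraint has *support rank at most $\rho$* if $f(x,\delta)=g(\Pi x,\delta)$, where $\Pi\in\mathbb R^{\rho\times d}$ is fixed and $g$ is convex and lower semicontinuous in its first argument. This always holds with $\rho=d$. ⋄

For a probability vector $\lambda$ write $x_\lambda:=\sum_i\lambda_ix_i^*$, and write $\bar x$ for the average with equal weights. Let $\Phi(\epsilon;q,N):=\sum_{j=0}^q\binom Nj\epsilon^j(1-\epsilon)^{N-j}$. We recall the earlier bounds for comparison.

*Theorem 1 ([1], [5]):* Let $N\ge nd$, and let each $\mathrm P_i[\omega]$ be nondegenerate with probability one in the sense of [1]. Then

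$$\mathbb P^N\Big\{\sup_\lambda V(x_\lambda)>\epsilon\Big\}\le\min\Big\{\Phi(\epsilon;nd-1,N),\ n\,\Phi\Big(\tfrac{\epsilon}{\min\{n,d+1\}};d-1,N\Big)\Big\}.\quad ⋄$$

Our upper bounds do not need nondegeneracy. They use the following two facts. Say that a map on samples is *determined by $k$ constraints* if every sample has a subsample of size at most $k$ such that the map takes the same value on all samples between the two. This is a stable compression scheme in the sense of [10].

*Lemma 1 (cf. [4], [6]):* If the support rank is at most $\rho$, then each $x_i^*$ is determined by $\rho$ constraints. ⋄

*Proof:* The points of $\Omega$ that precede $x_i^*$ form a convex set. Its image under $\Pi$ and the sets $\{g(\cdot,\delta^{(j)})\le0\}$ have empty intersection. By Helly's theorem, so do at most $\rho+1$ of these sets. The first set is among them, because the others contain $\Pi o$. ∎

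*Lemma 2:* Let $Z(\omega)$ be a finite subset of $\Omega$ that satisfies all constraints in $\omega$ and is determined by $k$ constraints. Then

$$\mathbb P^N\{V(Z(\omega))>\epsilon\}\le\Psi(\epsilon;k,N):=\inf_{0<p\le1}p^{-k}(1-\epsilon+p\epsilon)^N .\quad ⋄$$

*Proof:* We use random thinning as in Clarkson and Shor [9]. Keep each constraint independently with probability $p$, obtaining $\omega'$. Let $E$ be the event that $V(Z(\omega'))>\epsilon$ and $Z(\omega')$ satisfies all dropped constraints. Keeping the determining subsample gives $\Pr(E)\ge p^k\,\mathbb P^N\{V(Z(\omega))>\epsilon\}$. Conditioning on $\omega'$ gives $\Pr(E)\le(p+(1-p)(1-\epsilon))^N$. ∎

The choices $p=1/2$ and $p=1/N$ yield

$$\Psi(\epsilon;k,N)\le2^ke^{-N\epsilon/2},\qquad \Psi(\epsilon;k,N)\le e^{\epsilon/(1-\epsilon)}N^k(1-\epsilon)^N. \tag{1}$$

### B. Distributed Multi-Agent Consensus

The agents start from $x_i(0)=x_i^*$ and iterate

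$$x_i(t+1)=\sum_{j=1}^na_{ij}(t)\,x_j(t),$$

where each matrix $A(t)=(a_{ij}(t))$ is stochastic. Thus $x_i(t)=x_\lambda$, with $\lambda$ the $i$-th row of $W(t):=A(t-1)\cdots A(0)$. If the matrices are doubly stochastic and the agents reach consensus, the limit is $\bar x$.

## III. Averages of Optimal Solutions of RCPs

*Definition 3 (Consensus Sample Size):* Let $N_\rho(n,\epsilon,\beta)$ be the least integer such that

$$\mathbb P^N\{V(\bar x)>\epsilon\}\le\beta$$

for all $N\ge N_\rho(n,\epsilon,\beta)$ and all problems with $n$ agents and support rank at most $\rho$, in any dimension $d$. Define $N_{\rm plane}(n,\epsilon,\beta)$ in the same way for problems with $d=2$. ⋄

*Theorem 2 (Sample Size of Average Consensus):* For $n\ge256$, $0<\epsilon\le1/2$ and $0<\beta\le1/4$,

$$N_\rho(n,\epsilon,\beta)\asymp\frac{h_\rho(n)+\ln(1/\beta)}{\epsilon},\qquad h_\rho(n)=\begin{cases}0,&\rho=1,\\ \ln\ln\ln n,&\rho=2,\\ \ln n,&\rho\ge3,\end{cases}$$

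where the implied constants depend only on $\rho$. Moreover, for fixed $\epsilon\in(0,1)$ and $\beta\in(0,1/2]$,

$$N_{\rm plane}(n,\epsilon,\beta)=(1+o(1))\,\frac{\ln\ln\ln n}{-\ln(1-\epsilon)}\qquad(n\to\infty).\quad ⋄$$

This follows from two results for general weights. For $0<w\le1/2$ put

$$H(w):=2+\log_2\log_2(1/w).$$

*Theorem 3 (Upper Bounds):* Let $\lambda$ be a fixed probability vector whose nonzero entries are at least $w\in(0,1/2]$, and let $\epsilon\in(0,1)$.

(a) Let $d=2$ and let $D\ge1$ be an integer. Let $\Lambda_D$ be the set of probability vectors $\mu$ such that, for some $\sigma>0$, $\sigma\lambda_i\le\mu_i\le D\sigma\lambda_i$ for all $i$. Then

$$\mathbb P^N\Big\{\sup_{\mu\in\Lambda_D}V(x_\mu)>\epsilon\Big\}\le4D\,H(w)\,\Psi(\epsilon;5,N).$$

(b) There is an absolute constant $C$ such that, for every $d$ and every constraint of support rank at most two,

$$\mathbb P^N\{V(x_\lambda)>\epsilon\}\le C\,H(w)\,e^{-N\epsilon/C}.\quad ⋄$$

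Part (a) is proved by covering all the points $x_\mu$ with $O(D\,H(w))$ simple sets, each determined by five constraints. Part (b) needs a different argument, because after projection the agents are no longer ordered by their cost directions.

*Theorem 4 (Lower Bounds):* Let $\epsilon\in(0,1)$. In each case below there is a problem whose programs have unique solutions and are nondegenerate with probability one, and for which, for every $N$,

$$\mathbb P^N\{V(x_\lambda)\ge\epsilon\}\ge1-\big(1-(1-\epsilon)^N\big)^r. \tag{2}$$

(a) $d=2$, and there are disjoint groups of agents $G_1,\dots,G_r$ such that $G_k$ has total weight between $2^{-2\cdot4^k}$ and $2\cdot2^{-2\cdot4^k}$. For equal weights and $n\ge256$ one can take $r=\lfloor\log_4(\frac12\log_2n)\rfloor$.

(b) $d=3$, the weights are equal, and $r=n\ge2$. ⋄

The proofs of Theorems 3 and 4 are in the Appendix.

*Proof of Theorem 2:* For $\rho=1$, the number $\Pi\bar x$ lies between its values at the two solutions with costs $\pm\Pi^\top$. Lemmas 1 and 2 give the tail bound $\Psi(\epsilon;2,N)$.

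For $\rho\ge3$ we argue as in [5]. By Carathéodory's theorem, $\Pi\bar x$ lies in the convex hull of at most $\rho+1$ of the points $\Pi x_i^*$. A union bound gives the tail bound $n^{\rho+1}\Psi(\epsilon;\rho(\rho+1),N)$.

For $\rho=2$ and for the plane, use Theorem 3 with $w=1/n$ and $D=1$. Together with (1), these estimates give all the upper bounds.

For the lower bound with $\rho=1$, let all agents maximize $x\in[0,1]$ subject to $x\le\delta$, with $\delta$ uniform on $[0,1]$. The tail is then $(1-\epsilon)^N$.

In the other cases apply (2) at levels $\epsilon'>\epsilon$ and let $\epsilon'\downarrow\epsilon$. Confidence $1-\beta$ requires $r(1-\epsilon)^N\le-\ln(1-\beta)\le2\beta$, that is,

$$N\ge\frac{\ln r+\ln(1/(2\beta))}{-\ln(1-\epsilon)}.$$

Here $\ln r=\ln\ln\ln n+O(1)$ in case (a), and $\ln r=\ln n$ in case (b). ∎

*Remark 1:* The restriction on the weights is essential. Theorem 4(a) with one agent per group shows that, for suitably unequal weights, $x_\lambda$ needs order $\ln n$ samples in the plane. Hence no certificate for the whole hull can give the triple logarithm. ⋄

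## IV. Multi-Agent Consensus and RCPs

We now pass from the limit of the protocol to its iterates.

*Theorem 5 (Consensus Feasibility):* Let $\epsilon\in(0,1)$.

(a) Suppose that the support rank is at most two, that the matrices $A(t)$ do not depend on $\omega$, and that their nonzero entries are at least $\eta\in(0,1/2]$. Then for each agent $i$, each $t\ge1$ and any number of agents,

$$\mathbb P^N\{V(x_i(t))>\epsilon\}\le C\big(2+\log_2t+\log_2\log_2(1/\eta)\big)e^{-N\epsilon/C}.$$

(b) Suppose that $d=2$ and $n\ge2$. The matrices may depend on $\omega$. With probability at least $1-8H(1/n)\Psi(\epsilon;5,N)$ the following holds. If at some time $t_0$ all entries of $W(t_0)$ lie in $[\frac2{3n},\frac4{3n}]$, then $V(x_i(t))\le\epsilon$ for all agents $i$ and all $t\ge t_0$. ⋄

*Proof:* The nonzero entries of $W(t)$ are at least $\eta^t$, so (a) follows from Theorem 3(b). For (b), every row of $W(t)$ with $t\ge t_0$ is a convex combination of rows of $W(t_0)$. Its entries therefore lie in the same interval, and Theorem 3(a) applies with equal weights and $D=2$. ∎

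The order $\log\log t$ of the sample size in (a) is optimal. Let one agent average pairwise with a new partner in each of $t\ge8$ rounds. Its weights are then $1/2,1/4,\dots,2^{-t},2^{-t}$, and Theorem 4(a) applies with $r=\lfloor\log_4(t/2)\rfloor$.

*Remark 2:* Theorems 3(b) and 5(a) also cover continuous convex costs. Adding one epigraph variable per agent makes the costs linear and leaves the support rank unchanged. In the control example of [1], the random constraints act only on a terminal state in $\mathbb R^2$, and the reachable terminal state $0$ always satisfies them. These theorems therefore apply to that example, and to the same problem with any longer horizon. ⋄

## V. Numerical Example

Take $d=2$ and, as in [1], $\epsilon=0.1$ and $\beta=10^{-3}$. For $2\le n\le2^{64}$ we have $H(1/n)\le8$. Choosing $p=1/5$ in Lemma 2 gives

$$8H(1/n)\,\Psi(0.1;5,230)\le64\cdot5^5\cdot0.92^{230}<10^{-3}.$$

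Thus $230$ samples suffice for every such $n$. They certify the average and also all iterates after the time $t_0$ of Theorem 5(b).

In comparison, the first bound of Theorem 1 requires $N>20n-10$, and the second requires $N>1500$ when $n=2^{64}$. The constant $C$ in Theorem 3(b) has not been optimized and is too large for numerical use.

## VI. Conclusions

For robustly feasible RCPs we determined the order of the worst-case sample size of average consensus for every support rank. Rank two is exceptional: the convex hull of the agents' solutions needs order $\log n$ samples, while their average needs order $\log\log\log n$. We found the leading constant for planar decision vectors. We have not determined it for general constraints of rank two, or for higher ranks.

## Appendix A: Proof of Theorem 3(a)

Discard the agents of weight zero. Let $K$ be the sampled feasible set and $u(\theta):=(\cos\theta,\sin\theta)$. Let $x(\theta)$ be the lexicographically first maximizer of $u(\theta)^\top x$ over $K$. Each agent has a direction $\theta_i$ with $x_i^*=x(\theta_i)$, so weight vectors can be viewed as measures on the circle.

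*a) Cutting the circle:* We choose at most $4DH(w)$ cut directions, independently of $\omega$. The open arcs between consecutive cuts, called *gaps*, will be shorter than $\pi$. For each gap $(\varphi,\varphi')$ there will be a number $\kappa>0$ such that every $\mu\in\Lambda_D$ satisfies

$$\kappa B\le L,\qquad B/\kappa\le R, \tag{3}$$

where $B:=\mu((\varphi,\varphi'))$, $L:=\mu([\varphi'-\pi,\varphi])$ and $R:=\mu([\varphi',\varphi+\pi])$.

Cut at $0$ and $\pi$, and treat the two open half-circles alike. If $(0,\pi)$ has no weight, cut it at $\pi/2$. Otherwise normalize $\lambda$ to have mass one on it, and cut at a median $\psi_0$.

Put $T_k:=\lambda((\psi_k,\pi))$. While $T_k>0$, cut at the last agent direction $\psi_{k+1}$ with $\lambda([\psi_{k+1},\pi))\ge T_k^2$. Then $T_0\le1/2$ and $T_{k+1}<T_k^2$, so $T_k\le2^{-2^k}$. A positive $T_k$ is at least $w$, so there are at most $H(w)$ gaps to the right of $\psi_0$. Proceed symmetrically on the left.

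For the gap $(\psi_k,\psi_{k+1})$, let $B_0$ be its weight, $L_0:=\lambda((0,\psi_k])=1-T_k$, and $R_0:=\lambda([\psi_{k+1},\pi))\ge T_k^2$. Then

$$B_0^2=(T_k-R_0)^2\le T_k^2(1-T_k)^2\le L_0R_0 .$$

With $\kappa:=\sqrt{L_0/R_0}$ we obtain $\kappa B_0\le L_0$ and $B_0/\kappa\le R_0$. These inequalities are unaffected by undoing the normalization. For gaps of weight zero take $\kappa=1$.

Finally, cut each gap into at most $D$ open pieces of weight at most $B_0/D$, keeping the same $\kappa$. For each piece and each $\mu\in\Lambda_D$ we have $B\le\sigma B_0$, $L\ge\sigma L_0$ and $R\ge\sigma R_0$. This proves (3).

*b) Three points for each gap:* Fix a gap, and put $p:=x(\varphi)$ and $q:=x(\varphi')$. Call the gap *degenerate* if one of $p,q$ maximizes both $u(\varphi)^\top x$ and $u(\varphi')^\top x$ over $K$. In that case put $z:=p$.

Otherwise the supporting lines with normals $u(\varphi)$ and $u(\varphi')$ meet at a point $e$ that is not collinear with $p,q$. Let $z$ be the point of $K$ nearest to $e$ on the segment from $e$ to $(\kappa p+q)/(\kappa+1)$.

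The set $Z:=\{p,q,z\}$ is determined by five constraints. Indeed, four constraints determine $p$ and $q$, and hence the segment. Each constraint meets the segment in a subsegment containing the endpoint $(\kappa p+q)/(\kappa+1)$, so one more determines $z$.

We claim that for every $\mu\in\Lambda_D$,

$$y:=x_\mu\in\operatorname{conv}\{o,p,q,z\}\quad\text{for some gap}. \tag{4}$$

Since $o$ violates no constraint, (4) gives $V(y)\le V(Z)$ for that gap. Lemma 2 and a union bound over the gaps then prove the theorem.

*c) Locating $y$:* For a nondegenerate gap, let $(\alpha,\alpha',\gamma)$ be barycentric coordinates with respect to $(p,q,e)$. Then $\alpha,\alpha'\ge0$ on $K$. Up to additive constants, $u(\varphi')^\top x$ and $u(\varphi)^\top x$ are negative multiples of $\alpha$ and $\alpha'$, respectively.

If $\theta\in[\varphi'-\pi,\varphi)$, then $x(\theta)$ maximizes $b\alpha-b'\alpha'$ for some $b>0$, $b'\ge0$. Comparison with $p$ gives $\alpha(x(\theta))\ge1$, and this also holds for $\theta=\varphi$. Symmetrically, $\alpha'(x(\theta))\ge1$ for $\theta\in[\varphi',\varphi+\pi]$.

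If $\theta\in(\varphi+\pi,\varphi'+\pi)$, then $x(\theta)$ maximizes $b\alpha+b'\alpha'$ for some $b,b'>0$. The maximum is at least $\max\{b,b'\}$, so $\alpha+\alpha'\ge1$ at $x(\theta)$. Altogether, $\gamma(x(\theta))\le0$ for every $\theta$ outside the gap.

Let $Q$ be the convex hull of the points $x(\varphi)$ over all cuts $\varphi$. These are support points of $K$ in cyclic order, so the boundary of $Q$ is the union of the chords $[p,q]$. If $y\in Q$, extending the segment from $o$ through $y$ to this boundary proves (4).

If $y\notin Q$, choose $v$ with $v^\top y>\max_{x\in Q}v^\top x$. The direction of $v$ lies in the closure of some gap. This gap is nondegenerate, since otherwise $p$ or $q$ would maximize $v^\top x$ over $K$. Hence $b\alpha(y)+b'\alpha'(y)<\min\{b,b'\}$ for some $b,b'\ge0$, which implies $\gamma(y)>0$. We work with this gap from now on.

*d) Proof of (4):* For $\gamma(x)>0$ put $r(x):=(\alpha(x),\alpha'(x))/\gamma(x)$. If $r(x')\ge r(x)$ componentwise, then $x'\in\operatorname{conv}\{x,p,q\}$. To see this, give $x$ the coefficient $\gamma(x')/\gamma(x)$; the coefficients of $p$ and $q$ are then nonnegative.

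Since $\gamma(y)>0$, step c) shows that $B>0$. Let $x_B\in K$ be the $\mu$-weighted mean of the solutions of the agents in the gap. Step c) also gives

$$0<\gamma(y)\le B\gamma(x_B),\qquad\alpha(y)\ge L+B\alpha(x_B),\qquad\alpha'(y)\ge R+B\alpha'(x_B).$$

Write $r(x_B)=(\xi,\xi')$ and $s:=\max\{\xi/\kappa,\xi'\}$. The point with $r=(\kappa s,s)$ lies on the segment defining $z$, and it lies in $\operatorname{conv}\{x_B,p,q\}\subset K$. Therefore $\gamma(z)>0$ and $r(z)\le(\kappa s,s)$.

On the other hand, $1/\gamma(x_B)=1+\xi+\xi'$, so (3) yields

$$r(y)\ge\Big(\xi+\tfrac LB(1+\xi+\xi'),\ \xi'+\tfrac RB(1+\xi+\xi')\Big)\ge\big(\xi+\kappa\xi',\ \xi'+\xi/\kappa\big)\ge(\kappa s,s).$$

Thus $y\in\operatorname{conv}\{z,p,q\}$, which proves (4). ∎

## Appendix B: Proof of Theorem 3(b)

*a) Reduction to a count:* Fix $N+m$ constraints, with $m\ge1$. Project by $\Pi$ and translate so that $\Pi o=0$. Let $C_j\subset\mathbb R^2$ be the projection of the part of $\Omega$ that satisfies constraint $j$. It is compact, convex, and contains $0$.

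For a set $J$ of at most $m$ constraints, put $K_J:=\bigcap_{j\notin J}C_j$. Let $x_i(J)\in K_J$ be the projected solution of agent $i$ when the constraints in $J$ are removed, and put $y_J:=\sum_i\lambda_ix_i(J)$. Call $J$ *bad* if $|J|=m$ and $y_J\notin C_j$ for all $j\in J$.

We will prove, with $s:=543$, that

$$\#\{\text{bad sets}\}\le32s\,H(w)\,(2s)^m. \tag{5}$$

As in [3], the moment $\mathbb E[V(x_\lambda)^m]$ is the probability that $m$ new constraints are all violated. By exchangeability it equals the expected number of bad sets divided by $\binom{N+m}m\ge(N/m)^m$. Markov's inequality and (5) then give

$$\mathbb P^N\{V(x_\lambda)>\epsilon\}\le32s\,H(w)\,\big(2sm/(N\epsilon)\big)^m .$$

The choice $m=\lfloor N\epsilon/(2es)\rfloor$ proves the theorem. If this number is $0$, the claimed bound is trivial for large $C$.

The proof of (5) uses two properties of the agents.

**(P1)** As $J$ ranges over the sets of size at most $m$, $x_i(J)$ takes fewer than $2^{m+1}$ values.

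Indeed, by Lemma 1 the solution changes only if one of two determining constraints is removed. The maximal number $\nu_m$ of values thus satisfies $\nu_0=1$ and $\nu_m\le1+2\nu_{m-1}$.

**(P2)** If $J_0\subset J$ and $p:=x_i(J_0)\ne x:=x_i(J)$, then the half-open segment $(p,x]$ misses $C_j$ for some $j\notin J_0$.

Indeed, before projection, every point of this half-open segment precedes the solution for $J_0$. So $(p,x]$ misses $K_{J_0}$. Each of the finitely many $C_j$ with $j\notin J_0$ meets $[p,x]$ in a segment starting at $p$, and one of these segments must be $\{p\}$.

*b) Caps:* If $J\ne J'$ are bad, then $y_J\notin K_{J'}$, whereas $[0,y_{J'}]\subset K_{J'}$. The points $y_J$ are therefore nonzero and lie on distinct rays from $0$. Fix a closed quadrant and list those lying in it by angle as $y_1,\dots,y_T$. Write $J_a$, $K_a$, $x_i(a)$ for the corresponding objects. It suffices to show that

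$$T\le2^{m+3}H(w)\,s^{m+1}. \tag{6}$$

For $j\in J_a$, the *run* of $j$ at $a$ is the largest interval of indices $b$ that contains $a$ and on which $j\in J_b$. Choose $j(a)\in J_a$ with a shortest run. Choose an affine function $\ell_a$ that is negative at $y_a$ and positive on $C_{j(a)}$. Define

$$\Gamma_a:=K_a\cap\{\ell_a\le0\},\quad L_a:=\operatorname{diam}\Gamma_a,\quad S_a:=\{i:x_i(a)\in\Gamma_a\},\quad\tau_a:=\sum_{i\in S_a}\lambda_i .$$

Then $L_a>0$, because $\Gamma_a$ contains a piece of $[0,y_a]$. Also $\tau_a\ge w$, because $\ell_a(y_a)<0$. We claim that

$$\sum_i\lambda_i\operatorname{dist}(x_i(a),\Gamma_a)\le\tau_aL_a. \tag{7}$$

Let $-h<0$ be the minimum of $\ell_a$ on $K_a$, attained at $v$. For $x\in K_a\setminus\Gamma_a$, the segment $[v,x]$ meets $\{\ell_a=0\}$ at a point $x'\in\Gamma_a$, and

$$\|x-x'\|=\|x'-v\|\,\ell_a(x)/h\le L_a\,\ell_a(x)/h .$$

Since $\ell_a(y_a)<0$, we have $\sum_{i\notin S_a}\lambda_i\ell_a(x_i(a))\le\tau_ah$. This proves (7).

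*c) Marking indices:* Divide $(0,1]$ into the classes $(1/5,1]$ and $(4\theta_k^2,\theta_k]$, $k\ge1$, where $\theta_1=1/5$ and $\theta_{k+1}=4\theta_k^2$. Since $4\theta_k=(4/5)^{2^{k-1}}$, at most $\log_2\log_2(1/w)+4\le2H(w)$ classes meet $[w,1]$.

By (7), for each $a$ the agents with $\operatorname{dist}(x_i(a),\Gamma_a)\le2\tau_aL_a$ have total weight at least $1/2$. So some agent satisfies this inequality for at least $T/2$ indices $a$.

Suppose that (6) fails. By (P1) and the pigeonhole principle, there are a point $z$ and $s^{m+1}$ indices, which we call *marked*, such that their values $\tau_a$ lie in a single class and

$$\operatorname{dist}(z,\Gamma_a)\le2\tau_aL_a\quad\text{for every marked }a. \tag{8}$$

*d) A regular interval:* The *core* of an interval of indices is the intersection of its sets $J_a$. Split $\{1,\dots,T\}$ into $s$ consecutive intervals with equally many marked indices. If one of them has a strictly larger core, pass to it and repeat.

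An interval with at least two indices has a core of size less than $m$, so we pass to a subinterval fewer than $m$ times. We end with $I=I_1\cup\dots\cup I_s$, where each $I_t$ contains a marked index and has the same core $J_0$ as $I$. Put $K_0:=K_{J_0}$, so that $K_0\subset K_a$ for $a\in I$. By construction:

**(R)** For every $j\notin J_0$ and every $t$, the set $C_j$ contains some $y_b$ with $b\in I_t$.

Moreover, $j(a)\notin J_0$ whenever $a\in I_t$ with $1<t<s$. Indeed, $J_a\setminus J_0$ is nonempty, and by (R) its elements have runs at $a$ strictly contained in $I$. The runs of elements of $J_0$ contain $I$.

*e) Segments cannot cross a sector:* For $t=0,\dots,180$, let $R_t$ be the ray through the first point $y_b$ of $I_{3t+2}$. Let the *sector* $\Sigma_t$ be the closed cone between $R_{t-1}$ and $R_t$, with the origin removed. Its interior contains all points indexed by $I_{3t}\cup I_{3t+1}$.

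**(N)** Let $a\in I$, $j\notin J_0$, and let $p\ne x$ be points of $K_a$ such that $(p,x]$ misses $C_j$. If one of $p,x$ lies in $\Sigma_t$, with $1<t<180$, then the other lies in the interior of $\Sigma_{t-1}\cup\Sigma_t\cup\Sigma_{t+1}$.

To prove this, note that by (R), $C_j$ contains a triangle with vertices $0,y_b,y_{b'}$, where $b\in I_1$ and $b'\in I_s$. This triangle contains an initial piece of every ray in every sector. Hence $p\ne0$. Also $0\notin(p,x]$, because $0\in C_j$. So the direction from the origin varies continuously along $[p,x]$.

If (N) fails, then $(p,x]$ meets every ray interior to $\Sigma_{t-1}$, or every ray interior to $\Sigma_{t+1}$. By (R), two of these rays carry points $y_b\in C_j$, and one of them has $b\ne a$. Let $v\in K_a\setminus C_j$ be the point where $(p,x]$ meets that ray. If $y_b\in[0,v]$, then $y_b\in K_a$. Otherwise $v\in[0,y_b]\subset C_j$. Both are impossible, so (N) holds.

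*f) Five triangles:* Group the sectors into twenty *cells* of nine consecutive sectors. For $k=0,\dots,20$, let $P_k$ be the last point of $K_0$ on $R_{9k}$. It is the last point on that ray of some $C_j$ with $j\notin J_0$.

By the triangle found in e), the ray meets the interior of this $C_j$. So $P_k\neq0$, and there is a vector $u_k$ with $u_k^\top P_k=1$ and $u_k^\top x\le1$ on $C_j$.

The $u_k$ are outer normals of $K_0$ at consecutive boundary points. They therefore turn monotonically, through a total angle of at most $2\pi$. Choose five consecutive cells across which they turn by at most $\pi/2$, and renumber these cells $1,\dots,5$.

Let $F_k$ be the possibly degenerate triangle bounded by the chord $[P_{k-1},P_k]$ and the supporting lines at its endpoints. All forward tangent directions of these five triangles lie in one convex cone of angle at most $\pi/2$. For $x\in F_k$, both $x-P_{k-1}$ and $P_k-x$ belong to this cone. Vectors in the cone have nonnegative inner products, so

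$$\operatorname{dist}(F_k,F_{k'})\ge\|P_l-P_{l-1}\|=\operatorname{diam}F_l\qquad(k<l<k'). \tag{9}$$

We also have the following criterion.

**(F)** Let $b\in I$. If $x\in K_b\setminus\operatorname{int}K_0$ lies in sectors 2 to 8 of cell $k$, then $x\in F_k$.

Indeed, $x$ is on or beyond the chord, because the triangle $0P_{k-1}P_k$ lies in $K_0$. If $u_k^\top x>1$, then $(P_k,x]$ misses the corresponding $C_j$. By (N), $P_k$ would lie in the interior of the cell, which is false. Hence $u_k^\top x\le1$, and likewise $u_{k-1}^\top x\le1$.

*g) The contradiction:* Choose a marked index $a_k$ whose point lies in the interior of the fifth sector of cell $k$. Abbreviate $\Gamma_{a_k},L_{a_k},S_{a_k},\tau_{a_k}$ to $\Gamma_k,L_k,S_k,\tau_k$.

The convex set $\Gamma_k$ contains $y_{a_k}$ and misses $C_{j(a_k)}\supset K_0$. By (N) it lies in sectors 4 to 6 of its cell, and by (F) it lies in $F_k$.

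Let $i\in S_k$ and $p:=x_i(J_0)$. Since $x_i(a_k)\notin K_0$, (P2) and (N) show that $p$ lies in sectors 3 to 7 and is not interior to $K_0$. In particular, the sets $S_1,\dots,S_5$ are disjoint.

For any $b\in I$, either $x_i(b)=p$, or (P2) and (N) place $x_i(b)$ outside $K_0$ and in sectors 2 to 8. In both cases (F) gives

$$x_i(b)\in F_k\qquad\text{for all }i\in S_k,\ b\in I. \tag{10}$$

By disjointness, some $\tau_k$ is at most $1/5$. The common class of the $\tau_k$ therefore has the form $(4\theta^2,\theta]$. By symmetry assume $L_4\ge L_2$. Then (9) and (8) give

$$L_3\le\operatorname{dist}(\Gamma_2,\Gamma_4)\le2\theta(L_2+L_4)\le4\theta L_4 .$$

By (9) and (10), every $x_i(a_3)$ with $i\in S_5$ is at distance at least $L_4$ from $\Gamma_3$. Inequality (7) now yields

$$\tau_5L_4\le\tau_3L_3\le4\theta^2L_4 .$$

This contradicts $\tau_5>4\theta^2$. Hence (6) holds, and summing over the four quadrants proves (5). ∎

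## Appendix C: Proof of Theorem 4

Both examples have $r$ types of linear inequalities, called *cuts*. A realization $\delta$ includes each type $k$ independently with probability $\epsilon$, with an independent parameter $s_k$ uniform on $[2,3]$. The function $f$ is the maximum of $-1$ and the affine functions that define the included cuts.

Call type $k$ *unseen* if none of the $N$ samples includes it. Some type is unseen with exactly the probability on the right of (2). This is the coupon-collector mechanism familiar from learning theory, see e.g. [11].

We arrange that $x_\lambda$ violates every cut of the largest unseen type $j$. Then $V(x_\lambda)\ge\epsilon$, and (2) follows. In both examples each solution is determined by the tightest sampled cut of one type, if there is one. That cut is unique with probability one, and removing it strictly improves the cost. So the programs are nondegenerate.

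*a) The plane:* Put $\xi_k:=16^{4^k}$, so that $\xi_k=\xi_{k-1}^4$ and $\xi_{k-1}^{-2}=2^{-2\cdot4^k}$. Define

$$v_k:=\xi_k(1,k),\qquad\Omega:=\operatorname{conv}\{v_0,\dots,v_r\},\qquad h_k(x):=(k+\tfrac12)x_1-x_2 .$$

For $1\le k\le r$, the cut of type $k$ is $h_k(x)\le s_k\xi_{k-1}$. Let $G_0$ consist of the agents outside $G_1,\dots,G_r$. The agents in $G_k$ maximize $(k+\frac14)x_1-x_2$.

The edge $[v_{k-1},v_k]$ has slope $k+\xi_{k-1}/(\xi_k-\xi_{k-1})\in(k,k+\frac14)$. So these edges form the lower boundary of $\Omega$, and $v_k$ is the unique optimum of $G_k$ over $\Omega$.

We have $h_k(v_l)=\xi_l(k-l+\frac12)$. This is negative for $l>k$ and lies in $(0,\frac32\xi_{k-1}]$ for $l<k$. Thus a cut of type $k$ removes the vertex $v_k$ and no other. Assumption 1 holds with $o=v_0$, and the solution of $G_k$ is $v_k$ if $k=0$ or type $k$ is unseen.

Otherwise, let $v_k'$ be the point where the tightest sampled cut of type $k$, with parameter $s_k$, meets $[v_{k-1},v_k]$. Along this edge $h_k$ starts at $\frac32\xi_{k-1}$ and grows with $x_1$ at a rate in $(\frac14,\frac12)$. Hence the first coordinate of $v_k'$ lies in $[2(s_k-1)\xi_{k-1},\,7\xi_{k-1}]$.

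Since $h_{k-1}(x)=h_k(x)-x_1$, it follows that $h_{k-1}(v_k')\le0$. Cuts of types other than $k-1$ and $k$ are satisfied by both ends of the edge. So $v_k'$ is feasible. It is the unique solution of $G_k$, because $k+\frac14$ lies strictly between the slopes of the edge and of the cut.

Let $j$ be the largest unseen type, and consider the contributions to $h_j(x_\lambda)$.

- Groups with $k<j$ contribute nonnegatively.
- Group $j$ contributes at least $\xi_{j-1}^{-2}\xi_j/2=\xi_{j-1}^2/2$.
- A group with $k>j$ is at $v_k'$, where $h_j\ge-x_2\ge-kx_1\ge-7k\xi_{k-1}$. Its weight is at most $2\xi_{k-1}^{-2}$.

Therefore

$$h_j(x_\lambda)\ge\tfrac12\xi_{j-1}^2-14\sum_{k\ge2}\frac{k}{\xi_{k-1}}\ge8\xi_{j-1}-1>3\xi_{j-1},$$

and $x_\lambda$ violates every cut of type $j$.

For equal weights, give $G_k$ exactly $\lceil n\,2^{-2\cdot4^k}\rceil$ agents. These groups have the required weights, and fewer than $n$ agents in total, whenever $n\ge2^{2\cdot4^r}$.

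*b) Three dimensions:* Put $\xi:=16n^3$, $v_k:=\xi^k(1,k,k^2)$ and $\Omega:=\operatorname{conv}\{0,v_1,\dots,v_n\}$. Let

$$h_k(x):=(\tfrac12-k^2)x_1+2kx_2-x_3,\qquad\text{so that}\quad h_k(1,l,l^2)=\tfrac12-(l-k)^2 .$$

The cut of type $k$ is $h_k(x)\le s_k$, and agent $k$ maximizes $h_k(x)-x_1/4$. Assumption 1 holds with $o=0$.

If type $k$ is unseen, the unique solution of agent $k$ is $v_k$. Otherwise, write $x=\sum_lb_l(1,l,l^2)$ with $b_l\ge0$. The objective equals

$$\tfrac12h_k(x)-\tfrac12\sum_lb_l(l-k)^2 .$$

Its unique maximizer under the tightest sampled cut of type $k$ is $2s_k(1,k,k^2)$. This point lies in $\Omega$ and satisfies the cuts of all other types.

Let $j$ be the largest unseen type. Every solution other than $v_j$ has the form $b(1,l,l^2)$ with $b\le6\xi^{j-1}$. Hence

$$n\,h_j(\bar x)\ge\tfrac12\xi^j-6n^3\xi^{j-1}=2n^3\xi^{j-1}>3n,$$

and $\bar x$ violates every cut of type $j$. ∎
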